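# EMPIRICAL SPECTRAL PROCESSES OF STATIONARY POINT PROCESSES UNDER DUDLEY-TYPE ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical spectral process of a stationary point process on the line. The reduced cumulant measures are assumed to have total variation at most $C^k k!$, and the second one to have a moment of order $1/2$. We prove weak convergence when the $\mathcal L^2$-entropy of the index class is integrable. If the frequency weight decays like a power greater than one, it suffices that the square root of the entropy be integrable, measured in $\mathcal L^2\log^2\mathcal L$ or in some $\mathcal L^q$, $q>2$. Eichler (1995) required the cumulant bound $C^k$ and a square integrable entropy. Counterexamples show that both of our entropy exponents are optimal, and that in the square-root result $C$ cannot be replaced by any sequence tending to infinity.

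*AMS subject classifications.* Primary 60F17; secondary 62M15, 60G55, 60E15.

*Key words and phrases.* Point processes, empirical spectral process, metric entropy, cumulants, quadratic forms, Hawkes processes.

## 1 Introduction

Eichler (1995) carried the theory of empirical spectral processes, begun by Dahlhaus (1988) for time series, over to stationary point processes. His functional central limit theorem has two strong hypotheses. The cumulant measures may grow only geometrically with their order, which excludes self-exciting Hawkes processes. Moreover, the square of the entropy of the index class must be integrable, although the square root suffices for continuity of the Gaussian limit. In this paper we weaken both hypotheses.

Let $N$ be a stationary point process on $\mathbb R$ with intensity $p$. Put $dX=dN-p\,dt$ and $X(\psi)=\int\psi\,dX$. For $k\ge2$, the reduced cumulant measure $C_k'$ is defined by

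$$\kappa_k(\psi_1,\dots,\psi_k):=\operatorname{cum}\{X(\psi_1),\dots,X(\psi_k)\}=\iint\psi_k(t)\prod_{j<k}\psi_j(t+u_j)\,dC_k'(u)\,dt \tag{1.1}$$

for bounded $\psi_j$ with compact support. We denote its total variation by $c_k$. The cumulant spectra are $f_k(\lambda)=(2\pi)^{1-k}\int e^{-i\langle\lambda,u\rangle}dC_k'(u)$.

Given a taper $h$, let $h^{(T)}(t)=h(t/T)$, $H_k=\int h^k$ and $\hat p^{(T)}=(TH_1)^{-1}\int h^{(T)}dN$. The periodogram is

$$I^{(T)}(\lambda)=\frac{|d^{(T)}(\lambda)|^2}{2\pi TH_2},\qquad d^{(T)}(\lambda)=\int h^{(T)}(t)e^{-i\lambda t}\,[dN(t)-\hat p^{(T)}dt],$$

and the empirical spectral process with weight $w$ is

$$E_T^{(w)}(g)=\sqrt T\int g(\lambda)[I^{(T)}(\lambda)-f_2(\lambda)]w(\lambda)\,d\lambda,\qquad g\in\mathcal F.$$

The squared entropy in Eichler's theorem comes from a tail bound of the form $\exp(-c\sqrt x)$, obtained by bounding the cumulants of $E_T^{(w)}(g)$. It also appears in Dahlhaus and Polonik (2009) for locally stationary series, and in the entropy result of Fasen-Hartmann and Mayer (2022) for state space models. For Gaussian series, Dahlhaus and Polonik (2006) obtained a Bernstein inequality and the first power of the entropy. Dahlhaus and Polonik (2009, Remark 2.10) ask whether, in their setting, the same is possible without Gaussianity.

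Other results use the structure of the process or of the class. Mikosch and Norvaiša (1997) treat linear processes under a different entropy condition, and Bardet, Doukhan and León (2008) treat Sobolev balls. For point processes, Yang and Guan (2024) prove asymptotic normality of integrated periodograms under strong mixing. Tang, Kresin, Baeumer and Wang (2026) prove a functional limit theorem for Hawkes processes, with classes that depend Hölder continuously on a finite dimensional parameter.

We work with general classes and assume only cumulant conditions on $N$, chiefly $c_k\le C^kk!$. The main step is a set of exponential inequalities which hold on one event of high probability. To derive them we linearize the quadratic form by an auxiliary Gaussian process. This is the classical Hubbard–Stratonovich device, used for upper tails of subgaussian vectors by Hsu, Kakade and Zhang (2012). Here the Laplace functional is controlled only for small test functions, so the Gaussian process has to be truncated. We then obtain the lower tail from a harmonic measure estimate.

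Section 2 contains the limit theorem, the inequalities and the optimality results. Section 3 gives applications. The longer proofs are collected in the Appendix.

## 2 Weak convergence under first-power and square-root entropy conditions

For $2\le q<\infty$, let $\mathcal L^q_w$ consist of the complex functions with $\|g\|_{q,w}=(\int|g|^qw)^{1/q}<\infty$, and write $\rho_w=\|\cdot\|_{2,w}$. We also use the Orlicz norm

$$\tau_w(g)=\inf\Big\{c>0:\int\Phi(|g|/c)\,w\le1\Big\},\qquad\Phi(x)=x^2\log^2(e+x).$$

For integrable $w$ and $q>2$ we have $\rho_w\le\tau_w\le K_q\|\cdot\|_{q,w}$. Let $\mathcal N(u,\rho,\mathcal F)$ be the least number of $\rho$-balls of radius $u$ that cover $\mathcal F$.

For $\mathcal F\subset\mathcal L_w^2$, let $\mathcal X$ be the space of bounded, $\rho_w$-uniformly continuous functions on $\mathcal F$, with the supremum norm. The limit $E^{(w)}_{f_2}$ is the centred Gaussian process which is linear in $g$, real for real $g$, and has covariance

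$$\begin{aligned}\operatorname{cov}\{E^{(w)}_{f_2}(g),E^{(w)}_{f_2}(g')\}=\frac{2\pi H_4}{H_2^2}\Big\{&\iint a(\lambda)\overline{b(\mu)}f_4(\lambda,-\lambda,\mu)\,d\lambda\,d\mu\\&+\int a(\lambda)\big[\overline{b(\lambda)}+\overline{b(-\lambda)}\big]f_2(\lambda)^2d\lambda\Big\},\end{aligned}\tag{2.1}$$

where $a=gw$ and $b=g'w$.

**Assumptions**

(C1) $N$ is stationary with finite intensity, $\int|u|^{1/2}|dC_2'(u)|<\infty$, and there is $C>0$ such that $c_k\le C^kk!$ for all $k\ge2$.

(C2) $h$ is real, has bounded variation, vanishes outside $[0,1]$, and $H_1\ne0$.

(C3) $w$ is nonnegative, bounded and integrable.

(C4) $w(\lambda)=O(|\lambda|^{-\gamma})$ as $|\lambda|\to\infty$, for some $\gamma>1$.

**Theorem 2.1** *Let (C1)–(C3) hold, and let $\mathcal F\subset\mathcal L^2_w$. Suppose that either*

$$\int_0^1\log\mathcal N(u,\rho_w,\mathcal F)\,du<\infty,\tag{2.2}$$

*or that (C4) holds, $\tau_w$ is finite on $\mathcal F$, and*

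$$\int_0^1\sqrt{\log\mathcal N(u,\tau_w,\mathcal F)}\,du<\infty.\tag{2.3}$$

*Then $E^{(w)}_{f_2}$ has a version with paths in $\mathcal X$, and $E_T^{(w)}$ converges weakly to it in $\mathcal X$.*

The first alternative contains Theorem 2.1 of Eichler (1995), where $H_1\neq0$ is implicit in the definition of $\hat p^{(T)}$. That theorem assumes $\int(1+|u_j|)|dC_k'|\le C^k$ for all $j<k$, boundedness of each $gw$, and $\int_0^1\log^2\mathcal N(u,\rho_w,\mathcal F)\,du<\infty$.

We work mostly with a centred version of the process. Let $\tilde d$ and $\tilde I$ be $d^{(T)}$ and $I^{(T)}$ with $p$ in place of $\hat p^{(T)}$, and set

$$Z_T(g)=\sqrt T\int g\,(\tilde I-\mathbb E\tilde I)\,w .$$

*Proof of Theorem 2.1.* We use Theorems 2.3 and 2.4 below. Under (2.2) put $\rho=\rho_w$ and $\psi(x)=e^x-1$. Under (2.3) put $\rho=\tau_w$ and $\psi(x)=e^{x^2}-1$. By Theorem 2.3, the Orlicz $\psi$-norm of $Z_T(g-g')1_{\Omega_T}$ is at most $K\rho(g-g')$, uniformly in $T$. The paths are continuous, since $\tilde I$ is bounded for each realization. The chaining inequality [van der Vaart and Wellner (1996), Theorem 2.2.4] therefore gives, for all $\delta,r>0$,

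$$\mathbb E\sup_{\rho(g-g')\le\delta}|Z_T(g-g')|1_{\Omega_T}\le K\int_0^r\psi^{-1}(D(u))\,du+K\delta\,\psi^{-1}(D(r)^2).$$

Here $D(u)\le\mathcal N(u/2,\rho,\mathcal F)$ is the packing number. Let $\delta\to0$ and then $r\to0$. Since $\varepsilon$ in Theorem 2.3 is arbitrary, $Z_T$ is stochastically equicontinuous for $\rho$.

Under (2.3), the closure of $\mathcal F$ in the Orlicz space is compact, and it embeds continuously and injectively in $\mathcal L^2_w$. Thus $\tau_w$ and $\rho_w$ are uniformly equivalent on $\mathcal F$, and in both cases we have equicontinuity for $\rho_w$.

Together with total boundedness and Theorem 2.4, this yields weak convergence of $E_T^{(w)}$ in $\ell^\infty(\mathcal F)$ to a limit with paths in $\mathcal X$ [ibid., Theorems 1.5.4 and 1.5.7]. The paths of $E_T^{(w)}$ also lie in the closed subspace $\mathcal X$. As $\mathcal X$ is separable, its Borel field is generated by the evaluations, so $E_T^{(w)}$ is measurable. □

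**Corollary 2.2** *Let (C1)–(C4) hold, and let $\mathcal F$ be bounded in $\mathcal L^q_w$ for some $q>2$. The conclusion of Theorem 2.1 holds if*

$$\int_0^1\sqrt{\log\mathcal N(u,\|\cdot\|_{q,w},\mathcal F)}\,du<\infty\quad\text{or}\quad\int_0^1\sqrt{\log\mathcal N(u,\rho_w,\mathcal F)}\,\log\frac eu\,du<\infty.$$

*In particular, it holds if $\log\mathcal N(u,\rho_w,\mathcal F)=O(u^{-\beta})$ for some $\beta<2$.*

In the last scale, Eichler's condition requires $\beta<1/2$.

*Proof.* The first condition implies (2.3) directly. For the second, let $g$ be a difference of two members of $\mathcal F$ with $\rho_w(g)\le u\le1/e$. Distinguishing whether or not $|g|\le u^{-4/(q-2)}$, we get

$$\log^2(e+|g|/u)\le K\log^2(1/u)+Ku^2|g|^{q-2}.$$

Multiplying by $|g|^2w$ and integrating shows that $\tau_w(g)\le Ku\log(1/u)$. Hence $\mathcal N(Kj2^{-j},\tau_w,\mathcal F)\le\mathcal N(2^{-j},\rho_w,\mathcal F)$ for $j\ge3$, and (2.3) follows by summation. □

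The next theorem supplies the bounds on the increments. Restriction to an event that does not depend on $g$ was also used by Dahlhaus and Polonik (2009).

**Theorem 2.3** *Let (C1)–(C3) hold and let $\varepsilon>0$. There are events $\Omega_T$ with $\limsup_T\mathbb P(\Omega_T^c)\le\varepsilon$ and a constant $K$ such that, for all $T\ge1$, $x\ge1$ and $g\in\mathcal L_w^2$,*

$$\mathbb P\{|Z_T(g)|>Kx\rho_w(g),\ \Omega_T\}\le Ke^{-x}.\tag{2.4}$$

*If (C4) holds as well, then also*

$$\mathbb P\Big\{|Z_T(g)|>K\Big(\sqrt x\rho_w(g)+\frac{x\log(eT/x)}{\sqrt T}\|g\|_\infty\Big),\ \Omega_T\Big\}\le Ke^{-x}\quad\text{for }x\le T,\tag{2.5}$$

$$\mathbb P\{|Z_T(g)|>K\sqrt x\,\tau_w(g),\ \Omega_T\}\le Ke^{-x}.\tag{2.6}$$

The finite dimensional part is classical in substance [Brillinger (1972); Eichler (1995), Theorem 2.4]. We include a proof because our hypotheses are weaker.

**Theorem 2.4** *Let (C1)–(C3) hold, with the bound on $c_k$ replaced by $c_k<\infty$. Then the finite dimensional distributions of $Z_T$ on $\mathcal L_w^2$ converge to those of $E^{(w)}_{f_2}$. For every totally bounded $\mathcal F\subset\mathcal L_w^2$,*

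$$\sup_{g\in\mathcal F}|E_T^{(w)}(g)-Z_T(g)|\xrightarrow{P}0.$$

Finally we show how little room is left in Theorem 2.1.

**Theorem 2.5** *Let $h=w=1_{[0,1]}$. In each of the following cases there is a countable class $\mathcal F$ of bounded functions, with the stated properties, for which $E_T^{(w)}$ does not converge weakly in $\mathcal X$. In (a)–(c), $N$ is the Poisson process with unit intensity.*

*(a) $\int_0^1\{\log\mathcal N(u,\rho_w,\mathcal F)\}^\alpha du<\infty$ for all $0<\alpha<1$.*

*(b) $\int_0^1\{\log\mathcal N(u,\|\cdot\|_\infty,\mathcal F)\}^\alpha du<\infty$ for all $0<\alpha<1/2$.*

*(c) $\mathcal F$ is uniformly bounded and $\int_0^1\sqrt{\log\mathcal N(u,\rho_w,\mathcal F)}\,du<\infty$.*

*(d) Given any sequence $1\le L_k\to\infty$, $N$ is a suitable simple stationary point process with $p=1$, $C_2'=\delta_0$ and $c_k\le L_k^kk!$, and $\int_0^1\sqrt{\log\mathcal N(u,\|\cdot\|_{4,w},\mathcal F)}\,du<\infty$.*

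By (a) and (b), the exponents in (2.2) and (2.3) are optimal. By (d), so is the growth condition in (C1) for the second alternative of Theorem 2.1. By (c), the logarithms in $\tau_w$ and in Corollary 2.2 cannot be omitted. We do not determine their best power.

## 3 Applications to cluster processes and spectral estimation

**Example 3.1** Consider a Poisson cluster process with centre intensity $\nu$ and cluster size $S$. Its reduced cumulant measures are positive, with $c_k=\nu\mathbb ES^k$. The bound $c_k\le C^k$ thus forces $S$ to be bounded, whereas $c_k\le C^kk!$ holds for some $C$ exactly when $S$ has an exponential moment.

For a linear Hawkes process with branching ratio in $(0,1)$, $S$ is the total progeny of a subcritical Poisson branching process. It is unbounded and has an exponential moment [cf. Tang et al. (2026), Proposition 2.1]. Let $D$ be the delay between parent and child. Two points of a cluster are joined by fewer than $S$ such delays, so

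$$\int|u|^{1/2}dC_2'(u)\le\nu\,\mathbb ES^3\,\mathbb ED^{1/2}.$$

Hence (C1) holds whenever $\mathbb ED^{1/2}<\infty$.

**Example 3.2** Assume (C1) and (C2), and let $w=1_{[0,\lambda_0]}$. A Hölder ball of smoothness $s$ has entropy $O(u^{-1/s})$ in the uniform norm [Kolmogorov and Tikhomirov (1961)]. Corollary 2.2 applies for $s>1/2$, while Eichler's entropy condition needs $s>2$. Our criterion involves no smoothness as such. It remains valid after composing the class with any measure preserving map of $[0,\lambda_0]$, or multiplying it by a class of indicators with $\rho_w$-entropy $O(u^{-\beta})$, $\beta<2$.

**Example 3.3** Assume (C1)–(C4). Let $\mathcal F_0$ be a class of functions with values in a fixed compact subset of $(0,\infty)$. Suppose that $f_2\in\mathcal F_0$ and $\log\mathcal N(u,\rho_w,\mathcal F_0)=O(u^{-\beta})$ with $\beta<2$. Let $\hat f$ minimize the Whittle criterion $\int(\log f+I^{(T)}/f)w$ over $\mathcal F_0$. Then

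$$\rho_w(\hat f-f_2)^2\le K\int\Big(\log\frac{\hat f}{f_2}+\frac{f_2}{\hat f}-1\Big)w\le\frac K{\sqrt T}\,\big|E_T^{(w)}(1/\hat f-1/f_2)\big|.$$

Corollary 2.2 applies to $\{1/f:f\in\mathcal F_0\}$ and first gives consistency. Equicontinuity then gives $T^{1/4}\rho_w(\hat f-f_2)\to0$ in outer probability.

## Appendix

By scaling we may assume $|h|\le1$, $w\le1$ and $\int w\le1$. Throughout, $T\ge1$. Constants $K$ may change from line to line. In the proof of Theorem 2.3 they depend only on the law of $N$ and on $h,w,\varepsilon$. They do not depend on the small number $\delta$ used there until it has been fixed.

Hölder's inequality in (1.1) gives

$$|\kappa_k(\psi_1,\dots,\psi_k)|\le c_k\prod_j\|\psi_j\|_{r_j}\qquad\text{if }\sum_j1/r_j=1.\tag{A.1}$$

Under (C1), the cumulant series of $N([0,T])$ converges in the disc of radius $1/C$, and hence so does its moment series. By analytic continuation, every complex $\psi$ supported in $[0,T]$ with $\|\psi\|_\infty\le1/(2C)$ satisfies

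$$\mathbb Ee^{X(\psi)}=e^{\Lambda(\psi)},\qquad\Lambda(\psi)=\sum_{k\ge2}\frac{\kappa_k(\psi,\dots,\psi)}{k!},\qquad|\Lambda(\psi)|\le2C^2\|\psi\|_2^2.\tag{A.2}$$

We need three standard facts about Gaussian measures.

**Lemma A.1** *Let $G$ be standard normal in $\mathbb R^n$. Let $F$ be locally Lipschitz with $F(G)$ integrable, and let $R$ be $L$-Lipschitz.*

*(i) $\mathbb Ee^{F(G)-\mathbb EF(G)}\le\mathbb E\exp(\pi^2|\nabla F(G)|^2/8)$.*

*(ii) $\mathbb P\{R(G)>\mathbb ER(G)+y\}\le e^{-y^2/(2L^2)}$ for $y>0$.*

*(iii) If $b>0$ and $bL^2\le1/10$, then $\mathbb Ee^{bR(G)^2}\le e^{2b\mathbb ER(G)^2}$.*

*Proof.* Part (i) is the Maurey–Pisier inequality, and (ii) is Gaussian concentration [Pisier (1986), Chapter 2]. The expectation $A$ in (iii) is finite. Part (i) with $F=bR^2$ gives $A\le e^{b\mathbb ER^2}\mathbb Ee^{bR^2/2}\le e^{b\mathbb ER^2}A^{1/2}$. □

We now set up the linearization. Let $a=\beta gw$ with $0\le g\in\mathcal L^2_w$ and $\beta>0$, and put

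$$\sigma^2=\|a\|_1,\qquad v=T(\|a\|_1^2+\|a\|_2^2)\le2T\beta^2\rho_w(g)^2.$$

Take an orthonormal basis $(e_j)$ of complex $\mathcal L^2(\mathbb R)$, regarded as a real Hilbert space. Define

$$\zeta_j(t)=\operatorname{Re}\int\sqrt{a(\lambda)}\,e_j(\lambda)e^{i\lambda t}d\lambda,\qquad\varphi_j=h^{(T)}\zeta_j.$$

Parseval's identity gives

$$\sum_jX(\varphi_j)^2=\int a|\tilde d|^2,\qquad\sum_j\zeta_j(s)\zeta_j(t)=\int a(\lambda)\cos\lambda(s-t)\,d\lambda.$$

Fix $n$, and let $Q=\sum_{j\le n}X(\varphi_j)^2$ and $m=\mathbb EQ$. Our bounds will be uniform in $n$, and

$$Q-m\longrightarrow2\pi H_2\beta\sqrt T\,Z_T(g)\qquad(n\to\infty).\tag{A.3}$$

Let $\Gamma=(\int\varphi_j\varphi_k)_{j,k\le n}$. By Plancherel's theorem, its operator and Hilbert–Schmidt norms satisfy

$$\|\Gamma\|\le2\pi\|a\|_\infty,\qquad\|\Gamma\|_{HS}^2\le\int_0^T\!\!\int_0^T\Big(\sum_{j\ge1}\zeta_j(s)\zeta_j(t)\Big)^2ds\,dt\le2\pi v.\tag{A.4}$$

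For $y\in\mathbb R^n$ write $\phi_y=\sum_{j\le n}y_j\varphi_j$. Let $G,G'$ be standard normal vectors, independent of each other and of $N$. Then $\phi_G(t)$ has variance at most $\sigma^2$. With $\mathbb E_G$ denoting integration over $G$ alone,

$$\mathbb E_Ge^{zX(\phi_G)}=e^{z^2Q/2},\qquad z\in\mathbb C.\tag{A.5}$$

Fix an odd $C^1$ function $\chi$ with $\chi(u)=u$ on $[-1,1]$, $0\le\chi'\le1$ and $|\chi|\le2$. Put $\xi_y=\chi\circ\phi_y$ and $z_0=\min\{1/4,1/(8C)\}$.

**Lemma A.2** *There are $\theta_0>0$ and $K$, depending only on $C$, such that $\|\Gamma\|\le\theta_0$ implies*

$$\mathbb E\big|\exp\{\Lambda(z\xi_G+z'\xi_{G'})-(z^2+z'^2)m/2\}\big|^2\le e^{Kv}$$

*for all complex $z,z'$ of modulus at most $z_0$.*

*Proof.* Let $\psi=z\xi_y+z'\xi_{y'}$, so that $\|\psi\|_\infty\le\min\{1,1/(2C)\}$. The function $F(y,y')=2\operatorname{Re}\Lambda(\psi)$ is bounded and $C^1$. With the 2-Lipschitz function $\ell(u)=\min(u^2,|u|)$ we have

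$$|\chi(u)|\le|u|,\qquad|u-\chi(u)|\le(|u|-1)_+\le\min\{\ell(u),|u|^3\},\qquad\chi^2\le2\ell,\qquad1-\chi'\le\ell.$$

We first bound the mean of $F(G,G')$. The odd terms of $\Lambda(\psi)$ have mean zero by symmetry. By (A.1), the terms of order at least four contribute at most $K\mathbb E\|\psi\|_4^4\le KT\sigma^4\le Kv$. Further,

$$\mathbb E\kappa_2(\psi,\psi)=(z^2+z'^2)\mathbb E\kappa_2(\xi_G,\xi_G),\qquad m=\mathbb E\kappa_2(\phi_G,\phi_G),$$

$$|\kappa_2(\phi_y,\phi_y)-\kappa_2(\xi_y,\xi_y)|\le c_2\|\phi_y-\xi_y\|_{4/3}\|\phi_y+\xi_y\|_4\le2c_2\|\phi_y\|_4^4.$$

Therefore

$$\mathbb EF(G,G')\le\operatorname{Re}(z^2+z'^2)\,m+Kv.\tag{A.6}$$

Next we bound the gradient, assuming $\theta_0\le1$. Let $R(y)=\|\ell\circ\phi_y\|_2$ and $\Sigma=(\kappa_2(\varphi_j,\varphi_k))_{j,k\le n}$. By (A.1), $0\le\Sigma\le c_2\Gamma$. For a unit vector $e$ we have $\|\phi_e\|_2\le1$, and the derivative of $\Lambda(\psi)$ with respect to $y$ in direction $e$ is

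$$z\sum_{k\ge2}\frac{\kappa_k(\chi'(\phi_y)\phi_e,\psi,\dots,\psi)}{(k-1)!}.$$

The terms with $k\ge3$ are bounded in total by

$$\sum_{k\ge3}kC^k\|\psi\|_4^2\|\psi\|_\infty^{k-3}\le K\{R(y)+R(y')\}.$$

For $k=2$ we write

$$\kappa_2(\chi'(\phi_y)\phi_e,\psi)=e^{\top}\Sigma(zy+z'y')+\kappa_2(\phi_e,\psi-z\phi_y-z'\phi_{y'})-\kappa_2\big((1-\chi'(\phi_y))\phi_e,\psi\big).$$

The second summand has modulus at most $c_2\{R(y)+R(y')\}$. The third has modulus at most $c_2\|(\ell\circ\phi_y)\phi_e\|_1\|\psi\|_\infty\le c_2R(y)$. The same estimates apply in $y'$, so

$$|\nabla F|^2\le K\{W(y)^2+W(y')^2\},\qquad W(y)=|\Sigma y|+R(y).$$

The Lipschitz constant of $W$ is at most $c_2\theta_0+2\sqrt{\theta_0}$. By (A.4),

$$\mathbb EW(G)^2\le2c_2^2\|\Gamma\|_{HS}^2+6T\sigma^4\le Kv.$$

For small $\theta_0$, Lemma A.1 (i) and (iii) give $\mathbb Ee^{F-\mathbb EF}\le e^{Kv}$. With (A.6), this is the assertion. □

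**Proof of Theorem 2.3.** Splitting the real and imaginary parts of $g$ into positive and negative parts, we may assume $g\ge0$ and $\rho_w(g)>0$.

*The events.* For integers $0\le l\le T$, let $J_l=[l,l+1)$ and $Y_l=N(J_l)+p$. Define

$$\Omega_T=\Big\{\sum_le^{\eta Y_l}\le BT,\quad\int e^{\eta\tilde I}w\le B\Big\}.$$

For small $\eta>0$, $\mathbb Ee^{\eta Y_0}$ is finite. The event $A_T=\{N([0,T])\le(p+1)T\}$ has probability tending to one, and on it $|\tilde d|\le(2p+1)T$. Apply Chernoff's bound and (A.2) to the real and imaginary parts of $\tilde d(\lambda)$. This gives

$$\mathbb P\{|\tilde d(\lambda)|>y\}\le4e^{-y^2/(KT)},\qquad0\le y\le(2p+1)T.$$

Hence $\mathbb E[e^{\eta\tilde I(\lambda)};A_T]$ is bounded uniformly in $\lambda$ and $T$ if $\eta$ is small. By Fubini's theorem and Markov's inequality, $\limsup\mathbb P(\Omega_T^c)\le\varepsilon$ for large $B$. Note that $\rho_w(\tilde I)\le K$ on $\Omega_T$, and that $\mathbb E\tilde I\le c_2/(2\pi)$.

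*Proof of (2.4).* Let $\rho_w(g)=1$ and $\beta=\delta/\sqrt T$. Then $\sigma^2\le\delta/\sqrt T$ and $v\le2\delta^2$. By (A.4), Lemma A.2 applies when $\delta\le1$ is small. Also $m\le K\delta\sqrt T$, and $Q\le K\delta\sqrt T$ on $\Omega_T$. The truncation error satisfies

$$\Delta^2:=\mathbb EX(\phi_G-\xi_G)^2\le c_2\int_0^T\mathbb E(|\phi_G(t)|-1)_+^2dt\le4c_2T\sigma^2e^{-1/(2\sigma^2)}\le4c_2\sqrt Te^{-\sqrt T/(2\delta)}.$$

Use (A.5) with $z=iz_0$, followed by (A.2) and Lemma A.2 with $z'=0$. This gives

$$\mathbb Ee^{-z_0^2Q/2}\le|\mathbb Ee^{iz_0X(\xi_G)}|+\Delta\le Ke^{-z_0^2m/2}+\Delta.$$

With $z=z_0$, the inequality $e^u\le e^{u'}+|u-u'|e^u$ and the Cauchy–Schwarz inequality give likewise

$$\mathbb E[e^{z_0^2Q/2};\Omega_T]\le Ke^{z_0^2m/2}+\Delta\,\mathbb E[e^{2z_0^2Q};\Omega_T]^{1/2}.$$

Consequently,

$$\mathbb E[e^{z_0^2|Q-m|/2};\Omega_T]\le K+2\Delta e^{K\delta\sqrt T}.$$

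For a sufficiently small fixed $\delta$, the right side is bounded in $T$. Now (A.3), Fatou's lemma and Markov's inequality yield (2.4).

*Proof of (2.5).* Let $g$ be bounded, $1\le x\le T$, and $L=\log(eT/x)$. Take $M=K_1L$ with $K_1\ge1$ so large that, on $\Omega_T$,

$$\sum_lY_l^21\{Y_l>M\}\le Ke^{-\eta M/2}BT\le x.$$

For a small $\delta\le1$, put

$$\theta=\delta/M,\qquad\beta=\min\big\{\sqrt{x/T}/\rho_w(g),\ \theta/\|g\|_\infty\big\}.$$

Then $v\le2x$, $a\le\theta w$, $\sigma^2\le\theta$ and $\|\Gamma\|\le2\pi\delta$, so Lemma A.2 applies. By (A.3), it suffices to prove

$$\mathbb P\{|Q-m|>Kx,\ \Omega_T\}\le Ke^{-x}.\tag{A.7}$$

Define

$$S_l(y)=\sup_{J_l}|\phi_y|,\qquad V(y)=M\sum_l(S_l(y)-\tfrac12)_+^2.$$

With $r_l=(S_l(y)-1)_+$, we have on $\Omega_T$, for every $y$,

$$|X(\phi_y-\xi_y)|\le\sum_lY_lr_l\le\sum_l\big(Mr_l+r_l^2+Y_l^21\{Y_l>M\}\big)\le V(y)+x.\tag{A.8}$$

We claim that, if $\delta$ is small enough,

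$$\mathbb EV(G)\le Kx,\qquad\mathbb Ee^{2V(G)}\le e^{Kx}.\tag{A.9}$$

The Gaussian process $\sum_{j\le n}G_j\zeta_j$ has variance at most $\theta$. By (C4), its increments over a lag $u\in[0,1]$ have variance at most

$$\theta\int|e^{i\lambda u}-1|^2w(\lambda)\,d\lambda\le K\theta u^{\min(\gamma-1,1)}.$$

Dudley's entropy bound gives $\mathbb ES_l(G)\le K\sqrt\theta\le1/4$. Since $S_l$ is $\sigma$-Lipschitz, Lemma A.1 (ii) gives

$$\mathbb E(S_l(G)-\tfrac12)_+^2\le2\sigma^2e^{-1/(32\sigma^2)}\le K\sigma^6.$$

As $M\sigma^2\le1$, we obtain $\mathbb EV(G)\le KT\sigma^4\le Kx$.

For the second part of (A.9), let $b=\sum_{j\le n}y_je_j$. For $k\in\mathbb Z$ put

$$b_k(t)=\int_k^{k+1}\sqrt{a(\lambda)}\,b(\lambda)e^{i(\lambda-k)t}d\lambda,\qquad w_k=\sup_{[k,k+1]}w.$$

Then $|\phi_y|\le\sum_k|b_k|$, and $\sum_kw_k<\infty$ by (C4). By Plancherel's theorem,

$$\sum_l\sup_{J_l}|b_k|^2\le2\int(|b_k|^2+|b_k'|^2)\le8\pi\theta w_k\int_k^{k+1}|b|^2.$$

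The Minkowski and Cauchy–Schwarz inequalities now give $\sum_lS_l(y)^2\le K\theta|y|^2$. Each $S_l$ is a seminorm, so $\sqrt V$ is $\sqrt{K\delta}$-Lipschitz. Lemma A.1 (iii) completes the proof of (A.9), and we fix $\delta$.

For the upper tail in (A.7), combine (A.5), (A.8) and (A.2):

$$\mathbb E[e^{z_0^2(Q-m)/2};\Omega_T]\le e^x\,\mathbb Ee^{\Lambda(z_0\xi_G)-z_0^2m/2+V(G)}\le e^{Kx}.$$

The last step uses the Cauchy–Schwarz inequality, Lemma A.2 and (A.9). Markov's inequality gives the required bound.

For the lower tail, consider the random entire function

$$\Psi(z)=e^{-z^2m/2}\,\mathbb E_Ge^{zX(\xi_G)-V(G)}.$$

By Jensen's inequality and (A.9), $\log\Psi(0)\ge-Kx$. For $|z|\le z_0$, Lemma A.2 with $z'=\bar z$ and the fact that $V\ge0$ give

$$\mathbb E|\Psi(z)|^2=\mathbb Ee^{\Lambda(z\xi_G+\bar z\xi_{G'})-(z^2+\bar z^2)m/2-V(G)-V(G')}\le e^{Kx}.$$

By Cauchy's formula, $\sup_{|z|\le z_0/2}|\Psi|$ is at most twice the average of $|\Psi|$ over $|z|=z_0$. Hence, outside an event of probability at most $2e^{-x}$,

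$$\log|\Psi(z)|\le Kx\qquad\text{for all }|z|\le z_0/2.\tag{A.10}$$

On $\Omega_T\cap\{Q<m\}$, (A.8) and (A.5) imply

$$\log\Psi(z)\le x-z_0^2(m-Q)/32\qquad\text{for real }z\in[z_0/4,z_0/2].\tag{A.11}$$

Let $\omega$ be the harmonic measure at $0$ of this segment, in the disc $|z|<z_0/2$ slit along it. It is an absolute constant in $(0,1)$. The function $\log|\Psi|$ is subharmonic. Whenever (A.10) and (A.11) hold, the two-constants theorem therefore gives

$$-Kx\le\log\Psi(0)\le\omega\{x-z_0^2(m-Q)/32\}+(1-\omega)Kx.$$

Thus $m-Q\le Kx$, and (A.7) is proved.

*Proof of (2.6).* Let $\tau_w(g)=1$. On $\Omega_T$ we have $|Z_T(g)|\le K\sqrt T$, which settles the case $x>T$. For $x\le T$, keep $L$ as above and put $b=\sqrt{T/x}/L$. Write $g=g_1+g_2$ with $g_1=g1\{g\le b\}$. By (2.5),

$$\mathbb P\{|Z_T(g_1)|>K\sqrt x,\ \Omega_T\}\le Ke^{-x}.$$

Since $b=e^{(L-1)/2}/L$, we have $\log(e+b)\ge L/K$, and so

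$$\int g_2w\le\frac1{b\log^2(e+b)}\le\frac KL\sqrt{x/T}.$$

On $\Omega_T$ we also have $\int\tilde I^21\{\tilde I>2L/\eta\}w\le Ke^{-L}\le Kx/T$. Hence

$$\int g_2(\tilde I+\mathbb E\tilde I)w\le KL\int g_2w+K\rho_w(g)\sqrt{x/T}\le K\sqrt{x/T}.$$

So $|Z_T(g_2)|\le K\sqrt x$ on $\Omega_T$, and (2.6) follows. □

**Proof of Theorem 2.4.** For $a\in\mathcal L^1\cap\mathcal L^2$, let $\hat a(u)=\int a(\lambda)e^{-i\lambda u}d\lambda$ and

$$q[a]=T^{-1/2}\iint h^{(T)}(s)h^{(T)}(t)\hat a(s-t)\,dX(s)\,dX(t).$$

Then $2\pi H_2Z_T(g)=q[gw]-\mathbb Eq[gw]$. The product theorem for cumulants [Brillinger (1981), Theorem 2.3.2] gives

$$\begin{aligned}\operatorname{cov}(q[a],q[b])={}&\int\hat a(u_1-u_2)\overline{\hat b(u_3)}\,\eta_T\,dC_4'(u_1,u_2,u_3)\\&+\sum_\pm\iiint\hat a(u)\overline{\hat b(\pm(u+u_1-u_2))}\,\eta_T\,du\,dC_2'(u_1)\,dC_2'(u_2).\end{aligned}$$

Each $\eta_T$ is $T^{-1}$ times the integral of a product of four translates of $h^{(T)}$. It is bounded by one and tends pointwise to $H_4$. Dominated convergence and Parseval's identity yield the limit covariance (2.1). The same formula shows that

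$$\operatorname{var}q[a]\le K(\|a\|_1^2+\|a\|_2^2).\tag{A.12}$$

Suppose that $a$ is real and $\hat a$ has compact support. The $k$th cumulant of $\sqrt Tq[a]$ is a finite sum over indecomposable partitions. In each term, fix the differences within the blocks, which are integrated against finite measures. Indecomposability and the support of $\hat a$ then confine the base points of the blocks to a set of measure $O(T)$, uniformly in these differences. Thus the $k$th cumulant of $q[a]$ is $O(T^{1-k/2})$, and $q[a]-\mathbb Eq[a]$ is asymptotically normal. By Fejér smoothing, such $a$ are dense among the real functions in $\mathcal L^1\cap\mathcal L^2$. The first assertion follows from (A.12), linearity and the Cramér–Wold device.

Since $h$ has bounded variation, dominated convergence gives

$$\sqrt T\|\mathbb E\tilde I-f_2\|_\infty\le K\int\sqrt T\min(1,|u|/T)\,|dC_2'(u)|\to0.$$

Finally, $d^{(T)}=\tilde d-b_T\tilde d(0)$, where $b_T(\lambda)=H_1^{-1}\int h(t)e^{-iT\lambda t}dt$ is uniformly bounded. By (A.1), $\mathbb E\tilde I^2\le K$, and hence $\mathbb E|I^{(T)}-\tilde I|^2\le K|b_T|^2$. The functions $\sqrt Tb_T$ have constant $\mathcal L^2$-norm, and their $\mathcal L^2$-mass concentrates at the origin. Therefore the map $g\mapsto\sqrt T\int g(I^{(T)}-\tilde I)w$ has $\rho_w$-Lipschitz constant $O_P(1)$ and tends to zero in mean for each fixed $g$. It thus tends to zero in probability uniformly on totally bounded classes. □

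**Proof of Theorem 2.5.** In all cases $\mathbb E\tilde I=f_2=1/(2\pi)$. We take $\mathcal F=\{0\}\cup\bigcup_{j\ge1}\mathcal F_j$, where $\mathcal F_j$ is finite and its members have size at most $u_j\to0$ in the relevant norm $\rho$. For $0<\alpha\le1$,

$$\int_0^1\{\log\mathcal N(u,\rho,\mathcal F)\}^\alpha du\le\sum_ju_j\log^\alpha(1+|\mathcal F_j|).\tag{A.13}$$

We shall find $T_j\to\infty$ and $c>0$ with $\mathbb P\{\max_{\mathcal F_j}Z_{T_j}\ge c\}\ge c$ for all large $j$. By Theorem 2.4, $E_T^{(w)}$ is then not stochastically equicontinuous, so it does not converge in $\mathcal X$.

(a) For integer $T$, divide $[0,1)$ into cells of length $1/T$. Let $D_\lambda$ be the cell containing $\lambda$, and let $\lambda_T$ be its left endpoint. With $\vartheta(t)=\int_0^1e^{-ist}ds$, Jensen's inequality gives

$$T\int_{D_\lambda}\tilde I\ge U_T(\lambda):=\frac1{2\pi T}\Big|\int_0^Te^{-i\lambda_Tt}\vartheta(t/T)\,dX(t)\Big|^2.$$

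At distinct frequencies in $(0,1)$, the last integrals divided by $\sqrt T$ converge to independent circular complex normal variables. Indeed, their higher cumulants vanish in the limit, and their covariances converge by the Riemann–Lebesgue lemma. So the $U_T(\lambda)$ are asymptotically independent exponential variables with mean $\mu=(2\pi)^{-1}\int_0^1|\vartheta|^2>0$.

Choose $\lceil\exp(2^j)\rceil$ distinct frequencies. Take $T=T_j$ so large that their largest $U_T$ exceeds $\mu2^{j-1}$ with probability at least $1/2$. Let $\mathcal F_j$ consist of the corresponding functions $2^{-j}\sqrt T1_{D_\lambda}$. On that event $\max_{\mathcal F_j}Z_T\ge\mu/2-2^{-j}$. The terms in (A.13) are $O(2^{-j(1-\alpha)})$.

(b) Let $n=4^j$. Let $\mathcal F_j$ consist of the functions equal to $\pm2^{-j}$ on each of $n$ equal subintervals of $[0,1]$. By Theorem 2.4, as $T\to\infty$, $\max_{\mathcal F_j}Z_T$ converges in law to

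$$\frac1n\sum_{l=1}^n\Big|\frac{G_l}{\sqrt{2\pi}}+\frac{G_0}{2\pi\sqrt n}\Big|,$$

with independent standard normal $G_l$. This tends to $1/\pi$ in probability as $n\to\infty$, so suitable $T_j$ exist. The terms in (A.13) are $O(2^{-j(1-2\alpha)})$.

(c) Let $y=4^j$ and $\delta=e^{-y}/2$. By the pairwise asymptotic independence in (a), the Lebesgue measure of $\{\lambda:U_T(\lambda)>\mu y\}$ tends to $2\delta$ in mean square. Let $\mathcal F_j$ consist of the functions $(\delta y\sqrt T)^{-1}1_D$, where $D$ is a union of $\lceil\delta T\rceil$ cells. For large $T=T_j$ these functions are bounded by one. Moreover, for large $j$, $\max_{\mathcal F_j}Z_T\ge\mu-1/y$ with probability at least $1/2$. Since $u_j\le K/(y\sqrt{\delta T})$ and $\log(1+|\mathcal F_j|)\le K\delta Ty$, the terms in (A.13) with $\alpha=1/2$ are $O(2^{-j})$.

(d) We superpose independent processes $N_j$ with intensities $p_j=2^{-j}$. Each has the moments of a Poisson process up to a high order, but contains long patterns drawn from a short list. Tuplewise independence is a known source of stationary counterexamples [Bradley and Pruss (2009)]. The process $N_j$ depends on integers $k=k_j\ge8$ and $n=n_j=A_jk_j$, chosen at the end.

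*Construction.* There is a random vector $\varepsilon\in\{\pm1\}^n$ with at most $2(en/k)^k$ values, any $k$ of whose coordinates are independent and fair. This is the Gilbert–Varshamov construction. Take the least $d$ with $2^d>(en/k)^k$. Choose $v_0,\dots,v_{n-1}\in\mathbb F_2^d$ successively so that none is a sum of fewer than $k$ earlier ones. Then put $\varepsilon_l=(-1)^{\langle v_l,U\rangle}$ with $U$ uniform on $\mathbb F_2^d$.

Let $\Pi_j$ consist of those points of a Poisson process of intensity $1/n$ that are followed by a gap of length at least $n$. This is a Shearer process [Hofer-Temmel (2017)]. By the Mecke formula, its product densities are $(en)^{-m}\prod_{l<l'}1\{|x_l-x_{l'}|\ge n\}$. Its factorial cumulant densities are therefore

$$q_m=(en)^{-m}\sum_{\mathcal G}\prod_{\{l,l'\}\in\mathcal G}\big(-1\{|x_l-x_{l'}|<n\}\big),$$

where $\mathcal G$ runs over the connected graphs on $\{1,\dots,m\}$. By the tree inequality of Penrose (1967), the modulus of the sum is at most the number of trees on $\{1,\dots,m\}$ all of whose edges satisfy $|x_l-x_{l'}|<n$. Hence

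$$\int|q_m(0,x_2,\dots,x_m)|\,dx_2\cdots dx_m\le(en)^{-m}m^{m-2}(2n)^{m-1}\le2^{m-1}m!/n.\tag{A.14}$$

Attach an independent copy of $\varepsilon$ to each $x\in\Pi_j$. For $0\le l<n$, leave the cell $x+J_l$ empty if $\varepsilon_l=-1$. Otherwise fill it according to the law $2P-\delta_\emptyset$, where $P$ is the Poisson law of intensity $p_j$ on the cell. This is a probability law because $e^{-p_j}\ge1/2$. Outside the blocks $[x,x+n)$, use a Poisson process of intensity $p_j$. All these choices are conditionally independent. They define the stationary process $N_j$, and $N=\sum_jN_j$ is simple with intensity one.

*Cumulants.* For bounded $\psi$ with compact support,

$$\mathbb Ee^{\int\psi\,dN_j}=e^{p_j\int(e^\psi-1)}\,\mathbb E\prod_{x\in\Pi_j}(1+R_x),$$

where, with $S$ running over subsets of $\{0,\dots,n-1\}$,

$$R_x=\sum_{|S|>k}\mathbb E\Big(\prod_{l\in S}\varepsilon_l\Big)\prod_{l\in S}\beta_{x,l},\qquad\beta_{x,l}=1-\exp\Big\{-p_j\int_{x+J_l}(e^\psi-1)\Big\}.$$

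As a formal power series in $\psi$,

$$\log\mathbb E\prod_{x\in\Pi_j}(1+R_x)=\sum_{m\ge1}\frac1{m!}\int q_mR_{x_1}\cdots R_{x_m}\,dx_1\cdots dx_m.\tag{A.15}$$

Give a series $\sum_r\int\psi^{\otimes r}d\mu_r$ the submultiplicative norm $\sum_rs^r\|\mu_r\|_{TV}$, with $s=1/(4eA_j)$. Then

$$\|\beta_{x,l}\|\le e^{p_j(e^s-1)}-1\le2s,\qquad\|R_x\|\le\sum_{r>k}\binom nr(2s)^r\le2^{-k}.$$

By (A.14), the series (A.15) with $x_1$ held at $0$ has norm at most $\sum_m2^{m-1-km}/n\le1/n$. Symmetrization and passage to differences do not increase total variation. So the $r$th reduced cumulant measure of $N_j$ equals $p_j\delta_0$ for $r\le k_j$. For $r>k_j$, it differs from $p_j\delta_0$ by at most $r!(4eA_j)^r/n_j$ in total variation. Suppose that

$$n_j\ge2^{j+1}\qquad\text{and}\qquad L_r\ge4eA_j\ \text{ for all }r>k_j.\tag{A.16}$$

Summing over $j$ then gives $C_2'=\delta_0$ and $c_r\le1+r!L_r^r/2\le r!L_r^r$.

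*The class.* Let $T=2n$. With probability $1/e$, $\Pi_j$ has a point $x$ in $[0,n)$. On this event, condition on $\Pi_1,\Pi_2,\dots$, and let $\varepsilon$ be the sign vector at $x$. Put

$$D(\lambda)=\sum_{l<n}\varepsilon_le^{-i\lambda(x+l)},\qquad g_\varepsilon=|D|^2/n-1,\qquad W=\int_0^1g_\varepsilon(\tilde I-f_2).$$

The function $g_\varepsilon$ does not depend on $x$. The first two conditional moments of $W$ are built from joint moments of order at most eight of $X$ and the signs. When expanded over cells, each term involves at most eight cells of any block. These moments are therefore unchanged if all signs, in all the processes, are made independent.

In that model, $N$ is Poisson with unit intensity. The pairs formed by $\varepsilon_l$ and the restriction of $N$ to $x+J_l$ are independent of each other and of the rest of $N$. Also $\mathbb E\varepsilon_lX(\psi)=p_j\int_{x+J_l}\psi$. Consider the pairs $n^{-1/2}(D(\lambda),\tilde d(\lambda))$. Their moments are uniformly bounded, and their joint cumulants of each order at least three are $O(n^{-1/2})$. Evaluating the covariances, which are geometric sums, shows that at distinct frequencies in $(0,1)$ they converge to independent circular complex normal pairs. The convergence holds for all moments, uniformly in $x$. Each limiting pair has variances $1$ and $2$, and a covariance of modulus $p_j|\vartheta(\lambda)|$. By dominated convergence,

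$$W\longrightarrow b_j:=\frac{p_j^2}{4\pi}\int_0^1|\vartheta|^2>0$$

in conditional mean square as $n\to\infty$. This is uniform in $x$, in $k\ge8$, and in the parameters of the other processes.

By 8-wise independence, $\mathbb E\|g_\varepsilon\|_{4,w}^4$ is bounded by an absolute constant. Choose $K_0$ with $\mathbb P\{\|g_\varepsilon\|_{4,w}>K_0\}\le1/4$. With $\varepsilon$ ranging over its possible values, let

$$\mathcal F_j=\{g_\varepsilon/(b_j\sqrt n):\ \|g_\varepsilon\|_{4,w}\le K_0\}.$$

For large $n$,

$$\mathbb P\Big\{\max_{\mathcal F_j}Z_T\ge1/\sqrt2\Big\}\ge\frac1{2e}.\tag{A.17}$$

The $j$th term in (A.13) with $\alpha=1/2$ is at most $Kb_j^{-1}\sqrt{\log(eA_j)/A_j}$. First choose the integer $A_j$ so that this is at most $2^{-j}$. Then choose $k_j$ so large that (A.16) and (A.17) hold. □
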